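# Sparse Regression for Right-Censored Survival Data without Censoring Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored broken adaptive ridge (CBAR) estimator fits the semiparametric accelerated failure time model through Leurgans' synthetic data, in which the censoring indicators serve only to estimate the censoring distribution. We ask whether the indicators are needed at all, and show that they usually are not. For an arbitrary covariate distribution, with the error and censoring distributions unspecified, we find exactly which coefficient vectors can be confounded when only follow-up times and covariates are observed. Once the linear predictor takes three values, confounding requires both a special design and a Weibull-type lower tail. For Gaussian covariates, a closed-form rescaling of the broken adaptive ridge estimator has the oracle property without using any indicator. For bounded continuous covariates of ultrahigh dimension, a second procedure selects the true model and estimates the coefficients and the censoring distribution at rate $n^{-1/2}$. We also determine what the indicators are worth under a Gaussian design: for coefficient vectors of length $b$, discarding them adds $\min\{b,1/(b\sqrt n)\}$ to the minimax rate.

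## 1 Introduction

Broken adaptive ridge (BAR) regression approximates $L_0$ penalization by a sequence of reweighted ridge regressions (Dai et al., 2018). Sun et al. (2020) carried it over to the semiparametric accelerated failure time (AFT) model by applying it to the synthetic responses of Leurgans (1987). Their CBAR estimator has a peculiar feature. The synthetic response is the same function of the follow-up time for a subject who died and for one who was censored. The censoring indicators enter only through a pooled Kaplan–Meier estimate of the censoring distribution.

This suggests asking whether the model can be fitted without knowing, for any subject, whether follow-up ended in the event of interest. Such data arise when a registry records dates of exit but not reasons, or when the recorded reasons cannot be trusted. The prospect seems poor, since the survival and censoring distributions are both unknown and only their minimum is seen.

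In this paper we show that the model can nevertheless be fitted. We characterize identifiability for every design, construct selection consistent and $\sqrt n$-consistent estimators, and find the minimax cost of losing the indicators. We keep the assumption of Sun et al. (2020) that censoring is independent of the covariates and the survival time. Their condition on the upper tail of the censoring distribution is not needed, so follow-up may end at a fixed time.

Several lines of earlier work are related. Methods for missing censoring indicators require them to be seen for a positive fraction of subjects (Dinse, 1982; Gijbels et al., 2007). This includes the linear regression estimators of Wang and Dinse (2011), and the positive-unlabeled methods of Toyabe et al. (2020) likewise use labeled events. Wholly unlabeled minima have been studied under parametric assumptions (Fair and Jaffee, 1972; Basu and Ghosh, 1980). In particular, Cherapanamjeri et al. (2022) recover several linear models from their unlabeled maximum, assuming Gaussian covariates and Gaussian errors of known variance. Martinussen and Scheike (2002) separate a Cox-type hazard from an additive one, but there the dependence on the covariates has a known form.

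With unknown distributions, single-index arguments give the coefficients up to an unknown factor (Brillinger, 1983; Han, 1987). Shih et al. (2026) obtain ratios of coefficients even under dependent censoring. The missing factor is what turns these ratios into effects on survival time. To our knowledge, it has not previously been identified or estimated from unlabeled data in the semiparametric AFT model.

Section 2 presents the estimators and the theorems. Section 3 works through examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Regression without censoring indicators

### 2.1 Notations and preliminaries

#### 2.1.1 Model and data

Consider independent and identically distributed subjects with

$$Y_i=x_i^\top\beta_0+\varepsilon_i,\qquad T_i=\min(Y_i,C_i),\qquad \delta_i=I(Y_i\le C_i),\qquad i=1,\dots,n. \tag{1}$$

Here $x_i\in\mathbb R^p$, $\varepsilon_i$ and $C_i$ are mutually independent. The error absorbs the intercept. Its support is the real line, and its distribution is otherwise unspecified. The censoring time takes values in $(-\infty,\infty]$ and has an arbitrary distribution function $H$.

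We observe only the *unlabeled data* $(T_i,x_i)$. With $\Lambda(t)=-\log P(\varepsilon>t)$ and $\Lambda^C(t)=-\log\{1-H(t)\}$, their conditional law is given by

$$-\log P(T>t\mid x)=\Lambda(t-x^\top\beta_0)+\Lambda^C(t). \tag{2}$$

For variable selection, write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where $\beta_{01}$ has $q\ge1$ nonzero entries, and let $S=\{1,\dots,q\}$. We use $\|\cdot\|$ for the Euclidean norm and put $y^\pm=\max(\pm y,0)$.

#### 2.1.2 BAR and CBAR

Given a design matrix $X$ and a response vector $y$, BAR starts from $\gamma^{(0)}=(X^\top X+\xi_nI)^{-1}X^\top y$ and takes the limit of

$$\gamma^{(\ell+1)}=\arg\min_\gamma\Big\{\|y-X\gamma\|^2+\lambda_n\sum_{j=1}^p\gamma_j^2/(\gamma_j^{(\ell)})^2\Big\}. \tag{3}$$

A coordinate that reaches zero stays there. CBAR applies (3) to

$$Y_i^*=\int_{-\infty}^{\max_jT_j}\Big\{\frac{I(T_i\ge s)}{1-\hat H(s)}-I(s<0)\Big\}ds,$$

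where $\hat H$ is the Kaplan–Meier estimator. Without indicators, this $\hat H$ cannot be computed.

### 2.2 Identifiability

Fix the distribution of $x$. Two triples $(\beta,\Lambda,H)$ and $(\tilde\beta,\tilde\Lambda,\tilde H)$ are *equivalent* if they give the same law of $(T,x)$. The vectors $\beta$ and $\tilde\beta$ are *confounded* if they belong to some pair of equivalent triples.

**Theorem 1 (Identifiability).** *Let $x$ have any distribution on $\mathbb R^p$.*

(i) *The vectors $\beta$ and $\tilde\beta$ are confounded if and only if, for some $\kappa>0$, $\alpha_1>0$ and $\alpha_0\in\mathbb R$,*

$$\exp(-\kappa x^\top\tilde\beta)=\alpha_0+\alpha_1\exp(-\kappa x^\top\beta)\quad\text{almost surely}. \tag{4}$$

(ii) *Suppose that two triples are equivalent, $x^\top\beta$ is not concentrated on two points, and $x^\top(\tilde\beta-\beta)$ is not almost surely constant. Then $P(\varepsilon\le t)\asymp e^{\kappa t}$ as $t\to-\infty$, for some $\kappa>0$.*

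On the original time scale, part (ii) says that $P(e^\varepsilon\le s)\asymp s^\kappa$ near zero, as for a Weibull distribution. Either the design or the error distribution can therefore rule out confounding.

**Corollary 1.** *Suppose that $x$ is not concentrated on a hyperplane and $\beta_0\ne0$. The law of $(T,x)$ determines $\beta_0$ and $H$ in each of the following cases.*

(a) *The support of $x$ contains points $z$, $z+d_1$, $z+d_2$ and $z+d_1+d_2$ with $d_1^\top\beta_0\ne0$ and $d_2^\top\beta_0\ne0$. The choice $d_1=d_2$ is allowed.*

(b) *The predictor $x^\top\beta_0$ is not concentrated on two points, and $P(\varepsilon\le t)\asymp e^{\kappa t}$ as $t\to-\infty$ holds for no $\kappa>0$.*

Case (a) covers every design whose support has an interior point. It also covers factorial designs with two active binary factors. In case (b) the tail condition concerns only the true error, and the competing models are unrestricted.

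### 2.3 Broken adaptive ridge estimator for unlabeled data (UBAR)

Suppose that $x\sim N(0,\Sigma)$ and $\beta_0\neq0$. Let $\pi=P(\delta=1)$, and let $h$ be the marginal hazard function of $Y$. Lemma 2 shows that, whenever $H(t)<1$,

$$\begin{aligned}\operatorname{cov}(x,T)&=\pi\Sigma\beta_0,\\ E(x\mid T>t)&=h(t)\Sigma\beta_0,\\ \operatorname{var}(x\mid T>t)&=\Sigma-h'(t)\Sigma\beta_0\beta_0^\top\Sigma.\end{aligned} \tag{5}$$

The first identity is classical and says that regressing $T$ on $x$ estimates $\pi\beta_0$. In the Tobit model, Greene (1981) removes the factor $\pi$ by dividing by the uncensored fraction, which we cannot observe.

The other two identities concern inverse moments, in the spirit of Li (1991), and they supply a replacement. The shift in the mean of the risk set is linear in $\beta_0$, whereas the change in its variance is quadratic. The same unknown function $h$ governs both, so it can be cancelled.

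Fix $\tau$ with $H(\tau)<1$. For $\gamma\in\mathbb R^p$, let $\hat m(t)$ and $\hat s^2(t)$ be the empirical mean and variance of $x_i^\top\gamma$ over $\{i:T_i>t\}$. Let $\hat m$ and $\hat s^2$ be their full-sample values. Define

$$\hat r(\gamma)=\frac{\int_{-\infty}^\tau\{\hat s^2-\hat s^2(t)\}\,dt}{\hat s^2\,\{\hat m(\tau)-\hat m\}}, \tag{6}$$

with the value zero if the ratio is undefined. The integral is a finite sum. By (5), the population version of (6) is $\gamma^\top\Sigma\beta_0/\gamma^\top\Sigma\gamma$, which equals $1/\pi$ at $\gamma=\pi\beta_0$.

Let $\hat\gamma$ be the BAR estimator computed from the centered $T_i$ and centered $x_i$. The UBAR estimator is

$$\hat\beta^*=\hat r(\hat\gamma)\,\hat\gamma .$$

Equivalently, it is BAR applied to the synthetic responses $\hat r(\hat\gamma)T_i$ with penalty $\hat r(\hat\gamma)^2\lambda_n$.

### 2.4 Large sample properties of UBAR

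We use the following conditions, in which $M$ is a constant.

- (C1) The vector $\beta_{01}$ and the laws of $\varepsilon$ and $C$ do not depend on $n$. Moreover, $E\varepsilon^4+E(C^-)^4<\infty$ and $H(\tau)<1$.
- (C2) $x\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and its leading $q\times q$ block $\Sigma_1$ does not depend on $n$.
- (C3) $p/\lambda_n\to0$, $\lambda_n/\sqrt n\to0$ and $\xi_n/\sqrt n\to0$.

Condition (C3) is the tuning regime used in the proofs of Sun et al. (2020).

**Theorem 2 (Oracle property).** *Assume (C1)–(C3), and partition $\hat\beta^*$ in the same way as $\beta_0$.*

(i) *With probability tending to one, $\hat\beta^*$ exists and has support $S$.*

(ii) *$\sqrt n(\hat\beta_1^*-\beta_{01})\to_DN(0,\Omega)$, where, with $b^2=\beta_{01}^\top\Sigma_1\beta_{01}$ and $\phi$ given in (A5),*

$$\Omega=\frac{\operatorname{var}(T-\pi x^\top\beta_0)}{\pi^2}\Big(\Sigma_1^{-1}-\frac{\beta_{01}\beta_{01}^\top}{b^2}\Big)+E\phi^2\,\frac{\beta_{01}\beta_{01}^\top}{b^2}.$$

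*The same limit is obtained if $S$ is known and $\hat\gamma$ is replaced by least squares on $S$.*

### 2.5 Weak signals

The scale is recovered from an effect of second order in $\beta_0$, so the indicators should matter most when $\beta_0$ is small. To quantify this, let $x\sim N(0,I_p)$, $2\le q\le p$, and

$$\rho=\{q\log(ep/q)/n\}^{1/2}.$$

Fix a sufficiently large constant $M$. Let $\mathcal P(b)$ consist of the models (1) in which

- $\beta_0$ has at most $q$ nonzero entries and $b\le\|\beta_0\|\le2b$;
- $E\varepsilon^4+E(C^-)^4\le M$ and $P(C>0)\ge1/M$;
- $\varepsilon$ has a density that is at least $1/M$ on $[-1,1]$.

**Theorem 3 (Minimax cost of the indicators).** *For $\rho\le b\le1$, put*

$$R_n(b)=\rho+\min\Big\{b,\frac1{b\sqrt n}\Big\}.$$

(i) *There is an estimator based on the unlabeled data, not depending on $b$, with the following property. For every $\alpha>0$ there is a constant $K=K(\alpha,M)$ such that*

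$$\sup_{\mathcal P(b)}P\{\|\hat\beta-\beta_0\|>KR_n(b)\}\le\alpha .$$

(ii) *There is a constant $c>0$ such that every estimator based on the unlabeled data satisfies*

$$\sup_{\mathcal P(b)}P\{\|\hat\beta-\beta_0\|\ge cR_n(b)\}\ge c .$$

(iii) *If the indicators are observed, (i) and (ii) hold with $\rho$ in place of $R_n(b)$.*

For signals of fixed size, the indicators improve only the constant. For fixed $p$ and $b\asymp n^{-1/4}$, they improve the rate from $n^{-1/4}$ to $n^{-1/2}$. The proof shows that the loss concerns only the length of $\beta_0$. It occurs even when the survival and censoring times are known to be exponential.

### 2.6 Non-Gaussian and ultrahigh dimensional covariates

Normality yields the closed form (6), but it is not needed for the rate $n^{-1/2}$. Consider instead the following conditions.

- (D1) $\log p=o(n)$, and a fixed integer $k$ with $q\le k\le p$ is known.
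- (D2) The covariates are bounded in absolute value by $M$, and any $2k$ or fewer of them have a joint density bounded by $M$.
- (D3) The density of the active covariates is at least $1/M$ on the ball of radius $2$ about the origin.

The center and radius in (D3) merely fix an origin and a unit of measurement. Split the sample into two halves.

**Direction and selection.** This step uses the first half. It combines differencing of neighbors (Yatchew, 1997) with a single-index score (compare Balabdaoui et al., 2019). Put $Z_i=1/(1+e^{-T_i})$. For a unit vector $\theta$, sort the subjects by $x_i^\top\theta$ and pair the first with the second, the third with the fourth, and so on. Set

$$V(\theta)=n^{-1}\sum_{\text{pairs }(i,j)}(x_i-x_j)(Z_i-Z_j).$$

Let $\eta_n=\{\log(2p)/n\}^{1/2}$. For each set of $k$ coordinates, take a maximal $\eta_n$-separated subset of the unit vectors supported there, and let $\mathcal N$ be the union of these subsets. Minimize $\|V(\theta)\|_\infty$ over $\mathcal N$, and select the coordinates of the minimizer that exceed $\eta_n^{1/2}$ in absolute value. Repeat the minimization using only the selected covariates, with $p$ and $k$ both replaced by their number. Call the result $\hat\theta$.

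**Scale and censoring distribution.** This step uses the second half. Cut $[-1,1]$ into $\lceil\sqrt n\rceil$ equal bins. Suppose that $N$ subjects have $x_i^\top\hat\theta$ in the bin containing $v$, and that $R(t)$ of them have $T_i>t$. Let

$$\hat L(t,v)=\sum_{l=R(t)+1}^N\frac1l .$$

This is the Nelson–Aalen estimator, with ties broken, that counts every exit as an event. With $w(v)=\frac{15}{16}(1-v^2)^2I(|v|\le 1)$, put

$$\hat A_j(t)=\int_{-1}^1w^{(j)}(v)\hat L(t,v)\,dv,\qquad j=0,1,2.$$

Finally, define

$$\hat b=\frac{\int_{-\infty}^\tau\hat A_2(t)\,dt}{\hat A_1(\tau)},\qquad \hat\beta=\hat b\,\hat\theta,\qquad \hat\Lambda^C(t)=\hat A_0(t)-\frac1{\hat b}\int_{-\infty}^t\hat A_1(s)\,ds . \tag{7}$$

The reason for (7) is that one derivative of (2) along the index removes $\Lambda^C$. What remains is a function of $t-bv$, whose two partial derivatives have ratio $-b$. Related ratios of derivatives were used by Horowitz (1996) for transformation models and by Lewbel and Linton (2002) for censoring at a fixed point.

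**Theorem 4.** *Assume (C1) and (D1)–(D3).*

(i) *With probability tending to one, $\hat\beta$ has support $S$ and equals the estimator obtained by running the procedure with $S$ known.*

(ii) *$\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$.*

(iii) *For each fixed $t\le\tau$, $1-\exp\{-\hat\Lambda^C(t)\}=H(t)+O_p(n^{-1/2})$.*

Part (iii) returns to the observation with which we began. The censoring distribution, the only quantity for which CBAR uses the indicators, can be estimated without them at the Kaplan–Meier rate.

## 3 Examples

### 3.1 Two and three treatment arms

With a single binary covariate, (4) holds for any two nonzero coefficients of the same sign. Only the sign of the treatment effect is then guaranteed to be identified.

Now take three arms, coded by two dummy variables, with exponential survival and censoring times. Event rates $(1,2,4)$ with censoring rate $1$ give exit rates $(2,3,5)$. Event rates $(1/2,3/2,7/2)$ with censoring rate $3/2$ give the same exit rates. Thus $-(\log2,\log4)$ and $-(\log3,\log7)$ are confounded.

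If the survival times in the three arms are instead log-normal with a common scale and distinct medians, Corollary 1(b) identifies both coefficients. The analyst need not know that the times are log-normal.

### 3.2 Three equally spaced doses

Let $x\in\{0,1,2\}$ have a single slope $\beta_0\ne0$. Corollary 1(a) now applies whatever the error distribution. In the exponential case, with exit rates $r_0,r_1,r_2$,

$$e^{-\beta_0}=\frac{r_2-r_1}{r_1-r_0},\qquad\text{censoring rate}=\frac{r_0r_2-r_1^2}{r_0-2r_1+r_2}.$$

For exit rates $(2,3,5)$, this singles out the first model of Section 3.1.

## 4 Discussion

When censoring is independent of the covariates and the survival time, follow-up times and covariates usually determine both the AFT coefficients and the censoring distribution. Theorem 1 describes the exceptions, and Theorem 3 gives the cost for weak signals. Since the proposed estimators never read the indicators, they are also unaffected by errors in recording them.

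Some restriction on how censoring depends on the covariates is unavoidable, because otherwise $Y$ and $C$ could exchange roles. The results have further limits. The correction (6) relies on normality. Theorem 4 gives a rate but no limit law, and its search is practical only for small $k$. We do not claim semiparametric efficiency, and we have not studied finite-sample performance.

## Appendix: Proofs of the theorems

We begin with six lemmas. The positive constants $c$ and $K$ may change from line to line. Note that $\Lambda$ is finite, positive and increasing, with $\Lambda(-\infty)=0$.

The first lemma is an elementary relative of the Choquet–Deny theorem (see Rao and Shanbhag, 1994). Let $\mathcal M$ be the set of continuous functions $\mu$ with compact support in $[0,\infty)$ such that $\mu*\Lambda=0$ on some half-line $(-\infty,t_0)$.

**Lemma 1.** *Suppose that a nonzero $\mu\in\mathcal M$ changes sign at most once. Then there is $\kappa>0$ such that $\Lambda(t)\asymp e^{\kappa t}$ as $t\to-\infty$, and $\int\nu(s)e^{-\kappa s}ds=0$ for every $\nu\in\mathcal M$.*

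*Proof.* Since $\Lambda>0$, the function $\mu$ takes both signs. Replacing it by $-\mu$ if necessary, assume that $\mu\ge0$ to the left of some $s_0$ and $\mu\le0$ to the right. By monotonicity, for $t<t_0$,

$$0=\int\mu(s)\Lambda(t-s)\,ds\ge\Lambda(t-s_0)\int\mu .$$

Thus $\int\mu(s)e^{-\kappa(s-s_0)}ds$ is nonpositive at $\kappa=0$. It tends to infinity with $\kappa$, so it vanishes at some $\kappa\ge0$.

For this $\kappa$, the function $J(s)=\int_0^s\mu(y)e^{-\kappa y}dy$ is nonnegative, nonzero and supported in a bounded interval $[0,s_1]$. Put $U(t)=e^{-\kappa t}\Lambda(t)$. On the half-line,

$$(J*U)'(t)=e^{-\kappa t}(\mu*\Lambda)(t)=0 .$$

Hence $\int J(s)e^{\kappa s}\Lambda(t-s)\,ds$ is a positive multiple of $e^{\kappa t}$. Monotonicity gives $\Lambda(t-s_1)\le ce^{\kappa t}\le\Lambda(t)$ for $t<t_0$. Therefore $\Lambda(t)\asymp e^{\kappa t}$, and $\kappa>0$ because $\Lambda(-\infty)=0$.

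For $\nu\in\mathcal M$, average the identity $\int\nu(s)e^{-\kappa s}U(t-s)\,ds=0$ over $t\in[-2N,-N]$. Since $U$ is bounded near $-\infty$,

$$\int\nu(s)e^{-\kappa s}ds\cdot\frac1N\int_{-2N}^{-N}U(t)\,dt=O(1/N).$$

The second factor is bounded away from zero, so the first is zero. ∎

**Lemma 2.** *If $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $\beta_0\ne0$ and $ET^2<\infty$, then (5) holds and $h(-\infty)=0$.*

*Proof.* Given $(\varepsilon,C)$, the variable $T$ is a Lipschitz function of $x$ with gradient $\delta\beta_0$ almost everywhere. Gaussian integration by parts gives the first identity.

The survival function $F$ of $Y$ is a Gaussian convolution. It is therefore smooth and positive, and $F'(-\infty)=0$, so $h(-\infty)=0$. Since $C$ is independent of $(x,Y)$, conditioning $x$ on $T>t$ is the same as conditioning on $Y>t$. Exponential tilting gives

$$\log E(e^{s^\top x}\mid T>t)=\tfrac12s^\top\Sigma s+\log F(t-s^\top\Sigma\beta_0)-\log F(t).$$

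The first two derivatives at $s=0$ give the remaining identities. ∎

**Lemma 3.** *Let $(T_i,z_i)$ be independent copies of $(T,z)$, where $z$ is a centered Gaussian vector of fixed dimension. Suppose that $E\|z\|^2+E(T^-)^4\le M_1$ and $P(T>\tau)\ge1/M_1$. Define*

$$a=E(z\mid T>\tau)-Ez,\qquad B=\int_{-\infty}^\tau\{\operatorname{var}(z)-\operatorname{var}(z\mid T>t)\}\,dt,$$

*and let $\hat a,\hat B$ be their empirical versions. Outside an event of probability $O(1/n)$, each of $\hat a-a$ and $\hat B-B$ is an average of i.i.d. centered terms of bounded variance, plus $O_p(1/n)$. The bounds depend only on $M_1$, $\tau$ and the dimension.*

*Proof.* For $\hat a$, this is the Taylor expansion of a ratio of means. For $\hat B$, put $W=(1,z,zz^\top)$, $\omega=EW$ and $\nu_t=E\{WI(T\le t)\}$. The integrand is

$$\Psi(\omega,\nu_t)=\Phi(\omega)-\Phi(\omega-\nu_t),\qquad \Phi(w_0,w_1,w_2)=w_2/w_0-w_1w_1^\top/w_0^2 .$$

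With probability $1-O(1/n)$, the fraction at risk at $\tau$ exceeds $1/(2M_1)$ and $n^{-1}\sum\|W_i\|\le2E\|W\|$. For all $t\le\tau$, the true and empirical arguments then lie in a fixed compact convex set on which $\Psi$ is smooth.

Because $\Psi(\omega,0)=0$, the first and second derivatives in $\omega$ are $O(\|\nu\|)$. The remainder after linearization is therefore at most

$$K\big\{\|\hat\nu_t-\nu_t\|^2+\|\hat\omega-\omega\|\,\|\hat\nu_t-\nu_t\|+\|\hat\omega-\omega\|^2\|\nu_t\|\big\}.$$

Let $\chi(t)^2=E\{\|W\|^2I(T\le t)\}$. Hölder's and Markov's inequalities give

$$\chi(t)\le KP(T\le t)^{1/3}\le K(1+|t|)^{-4/3},\qquad t\le\tau .$$

Also $\|\nu_t\|\le\chi(t)$ and $E\|\hat\nu_t-\nu_t\|^2\le\chi(t)^2/n$. Hence the integrated remainder is $O_p(1/n)$. The contribution of one observation to the linear term has $L^2$ norm at most $K\chi(t)$ at time $t$, and Minkowski's inequality bounds its integral. ∎

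The next lemma adapts the argument of Dai et al. (2018) to a regression whose conditional mean is not linear.

**Lemma 4.** *Assume (C1)–(C3), and let $\hat\gamma^\circ$ be the least squares slope of $T$ on the active covariates. With probability tending to one, $\hat\gamma$ exists, vanishes outside $S$, and satisfies $\|\hat\gamma_S-\hat\gamma^\circ\|\le K\lambda_n/n$.*

*Proof.* Put $\gamma_0=\pi\beta_0$ and $\bar\lambda=\lambda_n/n$. Here $\pi>0$, since $Y$ is unbounded below. Let $G$ be the sample covariance matrix of $x$, and let $\zeta$ be the sample covariance of $x$ with $T-x^\top\gamma_0$. By (5) and (C1), $\|\zeta\|^2=O_p(p/n)$. Since $p^2/n\to0$, the eigenvalues of $G$ lie in $[1/(2M),2M]$ with probability tending to one.

For a large constant $K_0$, let $\epsilon_n=K_0(\|\zeta\|+\bar\lambda+\xi_n/n)$. By (C3), $\epsilon_n=o_p(1)$ and $\epsilon_n^2/\bar\lambda=o_p(1)$. The initial error $\{G+(\xi_n/n)I\}^{-1}(\zeta-\xi_n\gamma_0/n)$ has norm at most $\epsilon_n$.

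Suppose that $\|\gamma-\gamma_0\|\le\epsilon_n$, and let $\gamma'$ be the next iterate. With $d=\gamma'-\gamma_0$ and $g=\zeta-Gd$, the normal equations are

$$\bar\lambda\gamma_j'=\gamma_j^2g_j . \tag{A1}$$

For $j\notin S$, this gives $d_jg_j\ge0$. For $j\in S$, it gives

$$d_jg_j=\bar\lambda d_j(d_j+\gamma_{0j})/\gamma_j^2\ge-4\bar\lambda|d_j|/|\gamma_{0j}|.$$

Consequently $d^\top Gd=d^\top\zeta-d^\top g\le\|d\|(\|\zeta\|+K\bar\lambda)$, and so $\|d\|\le\epsilon_n$. All iterates thus stay within $\epsilon_n$ of $\gamma_0$.

For $j\notin S$, (A1) now yields $|\gamma_j'|\le K(\epsilon_n^2/\bar\lambda)|\gamma_j|\le|\gamma_j|/2$. On $S$, (A1) reads

$$G_{SS}(\hat\gamma^\circ-\gamma_S')=\bar\lambda\,(\gamma_j'/\gamma_j^2)_{j\in S}+G_{SS^c}\gamma'_{S^c}. \tag{A2}$$

Let $D_\ell=\|\gamma_S^{(\ell+1)}-\gamma_S^{(\ell)}\|$. Subtracting successive instances of (A2) gives $D_\ell\le K\bar\lambda(D_\ell+D_{\ell-1})+K2^{-\ell}$. Hence $\sum D_\ell<\infty$ and the iterates converge. The limit of (A2) gives the stated bound. ∎

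**Lemma 5.** *Assume (C1), (D1) and (D2), and let $\theta_0=\beta_0/\|\beta_0\|$. Any minimizer $\check\theta$ of $\|V(\theta)\|_\infty$ over $\mathcal N$ satisfies $\min_\pm\|\check\theta\pm\theta_0\|=O_p(\eta_n)$.*

*Proof.* We write $n$ for the size of the half sample, which changes only constants. Let $\psi$ be the logistic function. The map $y\mapsto E\psi\{\min(y+\varepsilon,C)\}$ is Lipschitz, with derivative $E\{\psi'(y+\varepsilon)I(y+\varepsilon<C)\}$ almost everywhere. This derivative lies in $[c,1]$ on the bounded range of $x^\top\beta_0$. For a pair with $\Delta=x_i-x_j$, it follows that

$$E(Z_i-Z_j\mid X)=g_{ij}\Delta^\top\beta_0,\qquad g_{ij}\in[c,1].$$

Let $D=D(\theta)$ be the distance from $\theta_0$ to the line through $\theta$, so that $\min_\pm\|\theta\pm\theta_0\|\le\sqrt2D$. Write $\theta_0=(\theta^\top\theta_0)\theta+Du$. If $D>0$, then $u$ is a unit vector orthogonal to $\theta$, and $\theta$ and $u$ together involve at most $2k$ coordinates. The pairs consist of neighbors, so $\sum|\Delta^\top\theta|\le2M\sqrt k$. Hence, in the maximum norm,

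$$\bar V(\theta):=E\{V(\theta)\mid X\}=\frac{\|\beta_0\|D}{n}\sum_{\text{pairs}}g_{ij}\Delta\Delta^\top u+O(1/n). \tag{A3}$$

We next bound $\sum(\Delta^\top u)^2$ from below. At most $n/8$ pairs have $|\Delta^\top\theta|>16M\sqrt k/n$. Call two subjects *close* if $|\Delta^\top\theta|\le16M\sqrt k/n$ and $|\Delta^\top u|\le\epsilon$. By (D2), the vector $(x^\top\theta,x^\top u)$ has a bounded density, so two given subjects are close with probability at most $K\epsilon/n$. With $l=\lceil n/8\rceil$, the probability that $l$ disjoint close pairs exist is at most

$$\frac{n^{2l}}{l!}\Big(\frac{K\epsilon}n\Big)^l\le(8eK\epsilon)^l\le e^{-n/8}$$

for a small fixed $\epsilon$. Outside this event, at least $n/8$ of our pairs have $|\Delta^\top u|>\epsilon$.

Since $|\mathcal N|\le p^k(3/\eta_n)^k=e^{o(n)}$, this holds simultaneously on $\mathcal N$ with probability tending to one. Now use (A3), taking the inner product with $u$ for the lower bound. We obtain

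$$c_1D(\theta)-K/n\le\|\bar V(\theta)\|_\infty\le K\{D(\theta)+1/n\},\qquad\theta\in\mathcal N .$$

Hoeffding's inequality gives $P(\|V(\theta)-\bar V(\theta)\|_\infty>s\mid X)\le2pe^{-cns^2}$. Some net point has $D\le\eta_n$, so $\|V(\check\theta)\|_\infty=O_p(\eta_n)$.

By a volume bound, at most $Kp^k2^{lk}$ net points have $2^l\eta_n<D\le2^{l+1}\eta_n$. The probability that some point with $D>2^L\eta_n$ has $\|V-\bar V\|_\infty>c_1D/2$ is therefore at most

$$K\sum_{l\ge L}p^{k+1}2^{lk}(2p)^{-c4^l}.$$

This tends to zero as $L\to\infty$, uniformly in $p$. Outside this event, every such point has $\|V\|_\infty\ge c_12^{L-1}\eta_n-K/n$. Hence $D(\check\theta)=O_p(\eta_n)$. ∎

**Lemma 6.** *Assume (C1), (D2) and (D3). Let $b=\pm\|\beta_0\|$, and let $\theta$ be a nonrandom unit vector supported on $S$ with $\|b\theta-\beta_0\|\le K_1n^{-1/2}$. Compute $\hat A_j$ with $\theta$ in place of $\hat\theta$, and put*

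$$A_j(t)=\int_{-1}^1w^{(j)}(v)\{\Lambda(t-bv)+\Lambda^C(t)\}\,dv .$$

*For fixed $t\le\tau$ and $j=0,1,2$, both $\hat A_j(t)-A_j(t)$ and $\int_{-\infty}^t(\hat A_j-A_j)$ are $O_p(n^{-1/2})$, uniformly in $\theta$.*

*Proof.* By (D3), the density of $x^\top\theta$ is bounded below on $[-1,1]$. By Chernoff's bound, with probability tending to one every bin contains $N\ge c\sqrt n$ subjects. Condition on such an assignment of subjects to bins. The bins are then independent, and $R(t)$ is binomial with parameters $N$ and $\varpi=P(T>t\mid\text{bin})$. Since $x^\top\beta_0$ is bounded, (C1) gives $\varpi\ge c$ and $1-\varpi\le K(1+|t|)^{-4}$ for $t\le\tau$.

From $\sum_{l\le r}1/l=\int_0^1\{1-(1-s)^r\}s^{-1}ds$, we obtain $E\hat L=\int_\varpi^1\{1-(1-s)^N\}s^{-1}ds$. Thus

$$0\le-\log\varpi-E\hat L\le\frac{1-\varpi}{N\varpi}.$$

Let $R'$ be binomial with parameters $N-1$ and $\varpi$. Then

$$E(R'+1)^{-2}\le2E\{(R'+1)(R'+2)\}^{-1}\le2/(N\varpi)^2,$$

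and the Efron–Stein inequality gives

$$\operatorname{var}\hat L\le N\varpi(1-\varpi)E(R'+1)^{-2}\le\frac{2(1-\varpi)}{N\varpi}.$$

Let $\bar A_j$ be $\hat A_j$ with $\hat L$ replaced by $-\log\varpi$. Summing over the $\lceil\sqrt n\rceil$ independent bins shows that $\hat A_j(t)-\bar A_j(t)$ has conditional $L^2$ norm at most $Kn^{-1/2}(1+|t|)^{-2}$.

A subject in the bin containing $v$ satisfies $|x^\top\beta_0-bv|\le\epsilon_n:=Kn^{-1/2}$. Hence $-\log\varpi-\Lambda^C(t)$ lies between $\Lambda(t-bv-\epsilon_n)$ and $\Lambda(t-bv+\epsilon_n)$. It follows that

$$|\bar A_j(t)-A_j(t)|\le K\int_{-1}^1\{\Lambda(t-bv+\epsilon_n)-\Lambda(t-bv-\epsilon_n)\}\,dv\le K\epsilon_n\Lambda(t+|b|+\epsilon_n).$$

Both bounds are integrable over $(-\infty,\tau]$ by (C1), which proves the lemma. ∎

**Proof of Theorem 1.** Suppose that (4) holds. Take

$$\Lambda(t)=\alpha_1e^{\kappa t},\quad\Lambda^C(t)=\alpha_0^+e^{\kappa t},\qquad\tilde\Lambda(t)=e^{\kappa t},\quad\tilde\Lambda^C(t)=\alpha_0^-e^{\kappa t}.$$

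The two versions of (2) agree, so $\beta$ and $\tilde\beta$ are confounded.

Conversely, take two equivalent triples. By right continuity, the two versions of (2) agree for all $t$ and all $x$ in a set $\mathcal X$ of probability one. Choose $\tau$ with $H(\tau)<1$. Then $\tilde H(\tau)<1$ as well. Write $u=x^\top\beta$ and $\tilde u=x^\top\tilde\beta$. For any two points of $\mathcal X$, subtraction gives

$$\Lambda(t-u_0)-\Lambda(t-u_1)=\tilde\Lambda(t-\tilde u_0)-\tilde\Lambda(t-\tilde u_1),\qquad t\le\tau. \tag{A4}$$

Both $\Lambda$ and $\tilde\Lambda$ are strictly increasing, so $\tilde u$ is a strictly increasing function of $u$ on $\mathcal X$. If $u$ takes at most two values, or if $\tilde u-u$ is constant, then (4) holds with $\kappa=1$. Assume from now on that neither is the case.

Take three values $u_0<u_1<u_2$. Put $a=u_1-u_0$ and $d=u_2-u_0$, and define $\tilde a,\tilde d$ likewise. Let $\nabla_af(t)=f(t)-f(t-a)$. Apply $\nabla_{\tilde d}$ to (A4) for $(u_0,u_1)$, and apply $\nabla_{\tilde a}$ to (A4) for $(u_0,u_2)$. The right sides become equal, so

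$$\nabla_{\tilde d}\nabla_a\Lambda=\nabla_{\tilde a}\nabla_d\Lambda\quad\text{on }(-\infty,\tau-u_0).$$

This says that $\mu*\Lambda$ has zero second distributional derivative there, where

$$\mu=I_{[0,a]}*I_{[0,\tilde d]}-I_{[0,\tilde a]}*I_{[0,d]} .$$

The function $\mu*\Lambda$ is therefore affine on the half-line. It tends to zero at $-\infty$, so it vanishes. Thus $\mu\in\mathcal M$ for every choice of three values.

Each of the two convolutions is a trapezoid $f_i(s)=\{\min(s,m_i,l_i-s)\}^+$, where $m_i$ is the smaller of its two interval lengths and $l_i$ is their sum. Label them so that $l_1\le l_2$. If $m_1\le m_2$, then $f_1\le f_2$ everywhere. Otherwise $f_1\ge f_2$ for $s\le l_1-m_2$, and $f_1\le f_2$ for $s\ge l_1-m_2$. So $\mu$ changes sign at most once.

Moreover, $\mu=0$ forces $\{a,\tilde d\}=\{\tilde a,d\}$. Since $a\ne d$ and $\tilde a\neq\tilde d$, this means $(a,d)=(\tilde a,\tilde d)$. As $\tilde u-u$ is not constant, some choice of three values gives $\mu\ne0$.

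Lemma 1 now provides $\kappa>0$ with $\Lambda(t)\asymp e^{\kappa t}$. Since $P(\varepsilon\le t)\sim\Lambda(t)$ at $-\infty$, this proves (ii). With the same $\kappa$, the lemma gives $\int\mu(s)e^{-\kappa s}ds=0$ for every choice of three values. That is,

$$(1-e^{-\kappa a})(1-e^{-\kappa\tilde d})=(1-e^{-\kappa\tilde a})(1-e^{-\kappa d}).$$

Hence any three of the points $(e^{-\kappa u},e^{-\kappa\tilde u})$ are collinear. All of them therefore lie on one line, whose slope is positive by monotonicity. This is (4). ∎

**Proof of Corollary 1.** Let $(\tilde\beta,\tilde\Lambda,\tilde H)$ be equivalent to the true triple. In case (a), relation (4) extends to the support of $x$ by continuity. If $\alpha_0\ne0$, then $x^\top\tilde\beta$ is a strictly convex or strictly concave function of $x^\top\beta_0$. Its mixed difference over the four given points is then nonzero, which is impossible for a linear function of $x$. So $\alpha_0=0$, and $x^\top(\tilde\beta-\beta_0)$ is constant. In case (b), Theorem 1(ii) gives the same conclusion. In either case $\tilde\beta=\beta_0$, because $x$ is not concentrated on a hyperplane.

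By (2), $H(t)=1$ if and only if $\tilde H(t)=1$. If $H(t)<1$, take $u_0<u_1$ and sum (A4) over the times $t-j(u_1-u_0)$, $j\ge0$. The sums telescope to $\Lambda(t-u_0)=\tilde\Lambda(t-u_0)$. Then (2) gives $H(t)=\tilde H(t)$. ∎

**Proof of Theorem 2.** Apply Lemma 3 to the active covariates $z=x_S$. By Lemma 2,

$$a=h(\tau)\Sigma_1\beta_{01},\qquad B=h(\tau)\Sigma_1\beta_{01}\beta_{01}^\top\Sigma_1,$$

with $h(\tau)>0$. By Lemma 4, with probability tending to one $\hat\beta^*$ vanishes outside $S$ and

$$\hat\beta_1^*=\Gamma(\hat\gamma_S,\hat a,\hat B,G_{SS}),\qquad\Gamma(\gamma,a,B,\Sigma)=\frac{\gamma^\top B\gamma}{(\gamma^\top a)(\gamma^\top\Sigma\gamma)}\,\gamma .$$

The map $\Gamma$ is smooth near $(\pi\beta_{01},a,B,\Sigma_1)$, where it equals $\beta_{01}$. Also $\hat\gamma_S=\hat\gamma^\circ+o_p(n^{-1/2})$, and all four arguments are asymptotically linear. The delta method gives (i), asymptotic normality, and the equivalence with known $S$.

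It remains to compute the variance. Put $v=x^\top\beta_0/b$ and $e=T-ET-\pi x^\top\beta_0$. The influence function of $\hat\gamma^\circ$ is $\Sigma_1^{-1}ze$, and the derivative of $\Gamma$ in $\gamma$ is $\pi^{-1}(I-\beta_{01}\beta_{01}^\top\Sigma_1/b^2)$. Together they contribute

$$\pi^{-1}(\Sigma_1^{-1}z-\beta_{01}v/b)\,e .$$

The other three arguments contribute $\phi\beta_{01}/b$, where $\phi$ is the influence function of $\hat r(\beta_0/b)$. Let $m_t$ and $s_t^2$ be the mean and variance of $v$ given $T>t$, and let $W_t=I(T>t)/P(T>t)$. Linearizing (6) gives

$$\phi=\frac1{m_\tau}\Big[\int_{-\infty}^\tau\big[s_t^2(v^2-1)-W_t\{(v-m_t)^2-s_t^2\}\big]dt-b\{W_\tau(v-m_\tau)-v\}\Big]. \tag{A5}$$

The centered Gaussian vector $\Sigma_1^{-1}z-\beta_{01}v/b$ is independent of $(v,T)$ and has covariance $\Sigma_1^{-1}-\beta_{01}\beta_{01}^\top/b^2$. The two contributions are therefore uncorrelated, and their covariances add up to $\Omega$. ∎

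**Proof of Theorem 3.** *Upper bounds.* Take $\tau=0$. All $O_p$ bounds below are uniform over $\mathcal P(b)$ and over $n,p,q,b$. The definition of the class gives $ET^4\le K$ and $h(0)\ge c$. It also gives $\min\{\pi,P(T>0)\}\ge\pi_0:=1/(2M^2)$.

Let $\hat\gamma$ keep the $q$ largest entries, in absolute value, of the mean of $x_iT_i$ over the first half of the sample. By (5), this mean has expectation $\pi\beta_0$. Its error along $\beta_0$ is $O_p(n^{-1/2})$. Given the $T_i$, its component orthogonal to $\beta_0$ is centered Gaussian with coordinate variances $O_p(1/n)$.

For $p$ centered normal variables of variance at most one, Jensen's inequality bounds the expected sum of the $q$ largest squares by $4q\log(\sqrt2p/q)$. The thresholding error is at most twice the norm of the noise on the union of the supports of $\hat\gamma$ and $\beta_0$. Hence

$$\|\hat\gamma-\pi\beta_0\|=O_p(\rho). \tag{A6}$$

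If the indicators are observed, $\hat\gamma/\max(n^{-1}\sum\delta_i,\pi_0)$ therefore attains the rate $\rho$.

Without indicators, put $\hat\theta=\hat\gamma/\|\hat\gamma\|$, compute $\hat r=\hat r(\hat\theta)$ on the second half, and set

$$\hat\beta=\hat\theta\,\min\{\hat r^+,\,2\|\hat\gamma\|/\pi_0\}.$$

By (A6) and the truncation, $\|\hat\beta-\beta_0\|=O_p(b)$. This suffices when $b\le L\rho$, for any fixed $L$.

Suppose that $b>L\rho$, so that $b\sqrt n>L$ and $n>L^2$. The following events have probability as close to one as desired when $L$ is large. First, $\|\hat\gamma/\pi-\beta_0\|\le\|\beta_0\|/2$. Then $b'=\hat\theta^\top\beta_0$ lies in $[b/2,\,2\|\hat\gamma\|/\pi_0]$, so truncation only moves $\hat r$ closer to $b'$. Also

$$\|b'\hat\theta-\beta_0\|\le\|\hat\gamma/\pi-\beta_0\|=O_p(\rho).$$

Next, condition on the first half and apply Lemmas 2 and 3 to $z=x^\top\hat\theta$. They give $a=b'h(0)$ and $B=b'a$, with $cb\le a\le K$. The estimates $\hat a$, $\hat B$ and $\hat s^2$ have errors $O_p(n^{-1/2})$. Hence $\hat s^2\hat a\ge cb$ with high probability, and

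$$\hat r-b'=\frac{\hat B-b'\hat s^2\hat a}{\hat s^2\hat a}=O_p\Big(\frac1{b\sqrt n}\Big).$$

Together with the bound $O_p(b)$, this proves (i).

*Lower bounds.* We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that the parameters of a finite family of laws are pairwise at least $2s$ apart. Every estimator then errs by at least $s$, with probability bounded away from zero, under some law of the family in each of these cases:

- there are two laws, with bounded Kullback–Leibler divergence;
- there are laws $P_0,\dots,P_N$ with $N\ge2$ and $\mathrm{KL}(P_j,P_0)\le(\log N)/16$ for all $j$.

Let $e_1$ be the first coordinate vector. For $0\le\epsilon\le1$, consider the model

$$\beta=(1+\epsilon)be_1,\qquad\Lambda(t)=\frac{e^t}{1+\epsilon},\qquad\Lambda^C(t)=\Big(2-\frac1{1+\epsilon}\Big)e^t .$$

It belongs to $\mathcal P(b)$ when $M$ is large. Given $u=bx^\top e_1$, the variable $e^T$ is exponential with rate

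$$r_\epsilon(u)=2-\int_0^ue^{-(1+\epsilon)s}ds\ge1,$$

and $|r_\epsilon(u)-r_0(u)|\le\epsilon u^2e^{2|u|}$. The divergence between exponential laws with rates $r$ and $r'$ is at most $(r-r')^2/(rr')$. The unlabeled samples under $\epsilon$ and under $0$ therefore have divergence at most $Kn\epsilon^2b^4$.

Choose $\epsilon=\min\{1,1/(b^2\sqrt n)\}$. The divergence is then bounded, and the two parameters are $\min\{b,1/(b\sqrt n)\}$ apart. This gives the second term of $R_n(b)$.

For the first term, reveal all of $(Y_i,C_i,x_i)$ and take $\Lambda(t)=\Lambda^C(t)=e^t$. There are $N\ge2$ unit vectors $u_j$ orthogonal to $e_1$, each with at most $q-1$ nonzero entries and pairwise at least $c$ apart, such that $\log N\ge cq\log(ep/q)$. For $q-1\le(p-1)/4$, this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise it follows by packing the unit sphere of $\mathbb R^{q-1}$.

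Compare $be_1+c_0\rho u_j$ with $be_1$, where $0<c_0\le1$. These models lie in $\mathcal P(b)$. Each divergence equals

$$nE\big(e^{c_0\rho x^\top u_j}-1-c_0\rho x^\top u_j\big)=n\big(e^{c_0^2\rho^2/2}-1\big)\le c_0^2q\log(ep/q).$$

A small $c_0$ gives the lower bound $c\rho$, with or without indicators. Since $R_n(b)$ is at most twice the larger of its two terms, (ii) and (iii) follow. ∎

**Proof of Theorem 4.** By Lemma 5 and $\eta_n\to0$, thresholding at $\eta_n^{1/2}$ selects $S$ with probability tending to one. On that event, the rest of the procedure is the one run with $S$ known. Lemma 5 with $p=k=q$ then gives $\|b\hat\theta-\beta_0\|=O_p(n^{-1/2})$ for one of the choices $b=\pm\|\beta_0\|$. Conditionally on the first half of the sample, Lemma 6 applies.

Put

$$Q(t)=\int w(v)\Lambda(t-bv)\,dv=\frac1{|b|}\int w\Big(\frac{t-s}b\Big)\Lambda(s)\,ds .$$

Since $w$ and $w'$ vanish at $\pm1$, we have $\int w'=\int w''=0$. Differentiating the last integral gives

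$$A_0=Q+\Lambda^C,\qquad A_1=bQ',\qquad A_2=b^2Q''.$$

Both $Q$ and $Q'$ vanish at $-\infty$. Moreover, $Q'(\tau)=|b|^{-1}\int w\{(\tau-s)/b\}\,d\Lambda(s)$ is a positive constant, because $\varepsilon$ has full support. Therefore

$$b=\frac{\int_{-\infty}^\tau A_2(t)\,dt}{A_1(\tau)},\qquad\Lambda^C(t)=A_0(t)-\frac1b\int_{-\infty}^tA_1(s)\,ds .$$

Comparing these identities with (7) and using Lemma 6 gives $\hat b-b=O_p(n^{-1/2})$ and $\hat\Lambda^C(t)-\Lambda^C(t)=O_p(n^{-1/2})$. In particular, $\hat b\ne0$ with probability tending to one. Parts (i)–(iii) follow. ∎
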